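# A Short Convergence Proof for the Inexact Simplified Jacobi–Davidson Method

Claude

*Autonomous unpublished manuscript*

Zhao and Guo stated linear and quadratic error bounds for the inexact simplified Jacobi–Davidson method applied to the simple smallest eigenvalue of a Hermitian matrix. We give a short proof of these bounds, with one constant corrected in each. We assume that the Rayleigh quotient lies below the midpoint of the first spectral gap and is not increased by the step. The second condition follows from the first for CG and MINRES started from zero. The original hypotheses on the residual polynomial are not needed, and the same proof gives a cubic bound under a cubic inner tolerance. The correction is unavoidable: matrices of order four show that both printed bounds are false and that the new constant is asymptotically optimal.

## 1. Introduction

Consider a Hermitian matrix $A$ with eigenvalues $\lambda_1<\lambda_2\le\dots\le\lambda_n$, and the problem of finding $x_1$ such that

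$$Ax_1=\lambda_1x_1,\qquad \|x_1\|=1, \tag{1}$$

where the norm is Euclidean. Given a unit vector $u$, put $\theta=u^*Au$ and $r=Au-\theta u$. The Jacobi–Davidson (JD) method of Sleijpen and van der Vorst [1] improves $u$ by means of the correction equation

$$(I-uu^*)(A-\theta I)(I-uu^*)t=-r,\qquad t\perp u. \tag{2}$$

Its simplified form takes the normalized vector $u+t$ as the next iterate. In practice, an inner iteration solves (2) only up to a residual $\eta$, and one asks how $\|\eta\|$ governs the outer convergence.

The main theorem of Zhao and Guo [2, Theorem 3.2] gives a linear bound for the new error angle when $\|\eta\|\le\xi_1\|r\|$ and a quadratic bound when $\|\eta\|\le\xi_2\|r\|^2$. Their argument compares two Krylov subspaces, writes $\eta$ through a polynomial in $A$, and imposes a hypothesis on that polynomial. Most of the work then goes into bounding from below a denominator that tends to zero.

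Here we avoid that denominator. Since $t\perp u$, we have $\|u+t\|\ge1$, so the *sine* of the new angle can be estimated at once. If the Rayleigh quotient does not increase, the cosine is bounded below, and the estimate for the tangent follows. As in [2], we work in the range

$$\lambda_1<\theta<\tfrac12(\lambda_1+\lambda_2). \tag{3}$$

**We do not prove [2, Theorem 3.2] with its printed constants $C_1,C_2$, because that statement is false.** We prove the same two inequalities, for all the tolerances allowed there and without the polynomial hypotheses, with $C_1,C_2$ replaced by one asymptotically optimal constant. The preliminary estimate [2, Theorem 3.1] is recovered unchanged.

The orders of convergence are not new. Earlier analyses include those of van den Eshof [3] and Bai and Miao [4] for Hermitian matrices, of Freitag and Spence [5] through inexact inverse iteration, and of T. Zhao [6] for polynomial eigenproblems. Notay [7] proved that the projected matrix is positive definite near $x_1$ and related the inner CG iteration to the outer convergence. Closest to our computation is Jia's analysis of the inexact Rayleigh quotient iteration [8, Theorems 1, 3 and 4]. It uses the same splitting along $x_1$, but controls the denominator through a "uniform positiveness condition," which is verified under a smallness assumption and up to higher-order terms. We need neither that condition nor an expansion. Our sine estimate is an instance of the classical residual argument of Davis and Kahan [9]. Identity (7) and the bound for $|\tau|$ below also occur in [2]; we derive them again.

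Section 2 fixes the notation, and Section 3 contains the convergence proof. Section 4, on which that proof does not depend, examines the constants. Section 5 concludes the paper.

## 2. Preliminaries

We study the following iteration.

> **Algorithm 1: The inexact simplified JD iteration.** Starting from a unit vector $u$, repeat:
>
> 1. Form $\theta=u^*Au$ and $r=Au-\theta u$, and stop if $r=0$.
> 2. Find an approximate solution $t\perp u$ of (2).
> 3. Put $y=u+t$ and replace $u$ by $\tilde u=y/\|y\|$.

Let $\phi,\tilde\phi\in[0,\pi/2]$ be the angles that $u,\tilde u$ make with $\operatorname{span}\{x_1\}$, and let $\tilde\theta=\tilde u^*A\tilde u$. Choosing the phase of $x_1$ suitably, write

$$u=cx_1+sw,\qquad c=\cos\phi,\quad s=\sin\phi,\quad w\perp x_1,\quad\|w\|=1. \tag{4}$$

We use the abbreviations

$$B=A-\theta I,\qquad \varepsilon=\theta-\lambda_1,\qquad g=\lambda_2-\theta,\qquad \gamma=\lambda_2-\lambda_1,\qquad L=\lambda_n-\lambda_1,$$

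$$\rho=w^*Aw-\lambda_1\in[\gamma,L],\qquad \alpha=(\rho^2s^2+\|Bw\|^2)^{1/2}.$$

Thus (3) means $0<\varepsilon<g$. From (4) and $r=-\varepsilon cx_1+sBw$, we obtain

$$\varepsilon=\rho s^2,\qquad \|r\|\le\alpha s. \tag{5}$$

Since $B$ equals $g-\gamma$ on $x_1$ and is at least $g$ on $x_1^\perp$,

$$v^*Bv\ge g-\gamma|x_1^*v|^2\qquad\text{for every unit vector }v. \tag{6}$$

Let $J$ be the operator $(I-uu^*)B$ on $u^\perp$, and let $\sigma$ be its smallest eigenvalue. A unit vector $v\perp u$ has $|x_1^*v|\le s$. Hence, under (3), relations (5) and (6) give $\sigma\ge g-\varepsilon>0$ (compare [7]). This $\sigma$ is the quantity $\sigma_{\min^\perp}$ of [2, (26)].

The inner residual is $\eta=Jt+r$. With $\tau=u^*Bt=r^*t$, we have $Bt=Jt+\tau u$. Therefore

$$By=\tau u+\eta,\qquad \|y\|^2=1+\|t\|^2\ge1. \tag{7}$$

The next lemma is all that we need to know about the inner solver.

**Lemma 2.1.** *Assume (3), and let $t$ be an iterate of unpreconditioned CG or MINRES for $Jt=-r$, started from zero. Then*

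$$(\tilde\theta-\theta)\|y\|^2=y^*By\le-t^*Jt\le0. \tag{8}$$

*Proof.* Since $u^*Bu=0$, we have $y^*By=2\operatorname{Re}t^*\eta-t^*Jt$. For CG, $t^*\eta=0$, which proves (8).

For MINRES we use a relation familiar from residual smoothing [10]. Let $t_0=0,t_1,\dots,t_m$ be the CG iterates. Their residuals $\eta_j$ are mutually orthogonal. If one vanishes, both methods have reached the exact solution by step $m$. Otherwise the $t_j$ are affinely independent, so their affine hull is the $m$th Krylov subspace. The $m$th MINRES iterate is then $\sum\beta_jt_j$, where the $\beta_j$ minimize $\sum|\beta_j|^2\|\eta_j\|^2$ subject to $\sum\beta_j=1$. These weights are proportional to $\|\eta_j\|^{-2}$, hence positive. The convex function $t\mapsto\operatorname{Re}t^*(Jt+r)$ vanishes at every $t_j$, so it is nonpositive at the MINRES iterate. $\square$

## 3. Convergence Analysis of the JD Iteration

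We begin with an estimate that holds however $t$ is computed.

**Theorem 3.1.** *Assume (3). For every $t\perp u$,*

$$g\sin\tilde\phi\le\|\eta\|+|\tau|s, \tag{9}$$

$$gc\sin\tilde\phi\le\|\eta\|+\rho s^3. \tag{10}$$

*Proof.* Write $y=ax_1+z$ and $\eta=ex_1+f$ with $z,f\perp x_1$. The two components of $By=\tau u+\eta$ are

$$-\varepsilon a=\tau c+e,\qquad Bz=\tau sw+f. \tag{11}$$

Now $\sin\tilde\phi=\|z\|/\|y\|\le\|z\|$ and $g\|z\|\le\|Bz\|$, so the second equation gives (9).

Eliminating $\tau$ from (11) gives $cBz=cf-sew-\varepsilon saw$. By the Cauchy–Schwarz inequality, $c\|f\|+s|e|\le\|\eta\|$. Hence $gc\|z\|\le\|\eta\|+\rho s^3|a|$. Dividing by $\|y\|\ge\max\{1,|a|\}$ gives (10). $\square$

We now obtain the main result. Inequalities (13) and (14) are [2, (31) and (33)], with $C$ in place of $C_1$ and $C_2$.

**Theorem 3.2.** *Assume (3). Let $t\perp u$ be any correction with $\tilde\theta\le\theta$, for example any iterate in Lemma 2.1. Put*

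$$C=\rho\sqrt{g/\gamma}. \tag{12}$$

*If $\|\eta\|\le\xi_1\|r\|$, then*

$$\tan\tilde\phi\le\frac{\xi_1\alpha+|\tau|}{C}\,\frac{\rho}{g\cos\phi}\,\sin\phi. \tag{13}$$

*If $\|\eta\|\le\xi_2\|r\|^2$, then*

$$\tan\tilde\phi\le\frac{\alpha^2}{C}\left(\xi_2+\frac{1+\alpha\xi_2\sin\phi}{\sigma}\sin\phi\right)\frac{\rho}{g\cos\phi}\,\sin^2\phi. \tag{14}$$

*If $\|\eta\|\le\xi\|r\|^p$ for some $p\ge1$, then*

$$\tan\tilde\phi\le\frac{\xi\alpha^p\sin^p\phi+\rho\sin^3\phi}{C}\,\frac{\rho}{g\cos\phi}. \tag{15}$$

*Proof.* Since $u^*Bu=0$ and $\tilde u^*B\tilde u\le0$, inequality (6) shows that both $\cos\phi$ and $\cos\tilde\phi$ are at least $\sqrt{g/\gamma}=C/\rho$. Thus

$$\tan\tilde\phi\le(\rho/C)\sin\tilde\phi.$$

Together with $\|r\|\le\alpha s$ and $c\le1$, this turns (9) into (13) and (10) into (15). For (14), insert in (9) the bounds $\|\eta\|\le\xi_2\alpha^2s^2$ and

$$|\tau|\le\|r\|\,\|t\|\le\frac{\|r\|\,\|\eta-r\|}{\sigma}\le\alpha^2s^2\,\frac{1+\alpha\xi_2s}{\sigma}.\qquad\square$$

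This completes the proof of the corrected theorem. The coefficients in (15) are bounded on the whole range (3), because

$$g>\gamma/2,\qquad \cos\phi\ge C/\rho>1/\sqrt2,\qquad \rho\le L,\qquad \alpha^2\le L\varepsilon+(L-\varepsilon)^2\le L^2.$$

The choices $p=1,2,3$ therefore give linear, quadratic and cubic bounds. For a solver that may increase the Rayleigh quotient, (10) gives the same orders for $\sin\tilde\phi$.

**Remark 3.1.** Theorem 3.1 of [2] can also be read off from (11). Suppose that $\eta=q(B)u$ for a polynomial $q$, and put $q_1=q(\lambda_1-\theta)$, so that $e=q_1c$. If $q_1+\tau\ne0$, then (5) and (11) yield

$$\tan\tilde\phi=\frac{\|z\|}{|a|}\le\frac{(\|\eta\|^2-|q_1c|^2)^{1/2}+|\tau|s}{|q_1+\tau|}\,\frac{|\rho|}{|g|\,c}\,s^2,$$

which is [2, (10)]. Apart from $c\ne0$, this uses only $\|Bz\|\ge|g|\,\|z\|$ with $g\ne0$. It therefore remains valid when the eigenvalues are ordered by their distance from $\theta$, as in that statement.

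The factor multiplying $\sin\phi$ in (13), like its counterpart in [2], may exceed one. The following supplement shows that the iteration nevertheless converges for every $\xi_1<1$.

**Theorem 3.3.** *Suppose that the starting vector satisfies (3), and that each correction is computed as in Lemma 2.1 with $\|\eta\|\le\xi_1\|r\|$ for a fixed $\xi_1<1$. Then every step satisfies*

$$\tilde\theta-\lambda_1\le\left(1-(1-\xi_1)^2\,\frac{g-\varepsilon}{L}\right)(\theta-\lambda_1). \tag{16}$$

*Consequently, Algorithm 1 either stops at a multiple of $x_1$, or $\sin\phi$ tends to zero at least geometrically.*

*Proof.* The matrix $(A-\lambda_1I)(A-\lambda_2I)$ is positive semidefinite. Testing it on $u$ gives Temple's inequality $\|r\|^2\ge\varepsilon g$. Put $K=L/(1-\xi_1)^2\ge g$. Since the eigenvalues of $J$ lie in $[g-\varepsilon,L]$,

$$t^*Jt\ge\|Jt\|^2/L=\|\eta-r\|^2/L\ge\varepsilon g/K.$$

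By (8),

$$\frac{\varepsilon}{\theta-\tilde\theta}\le\frac{\varepsilon(1+\|t\|^2)}{t^*Jt}\le\frac Kg+\frac{\varepsilon}{g-\varepsilon}\le\frac{K}{g-\varepsilon},$$

which is (16). As $\theta$ decreases, $g-\varepsilon$ increases. Hence (3) persists until termination, and the factor of the first step bounds all later ones. Finally, $\sin^2\phi\le\varepsilon/\gamma$ by (5). $\square$

## 4. Estimate for the Best Constant

Put $d_1=1+\xi_1$ and $d_2=1+\xi_2Ls$. Theorem 3.2 of [2] asserts (13) for $p=1$ and (14) for $p=2$, for tolerances $\xi_p<1$, with $C$ replaced by

$$C_p=\frac{L(\gamma+2\varepsilon)\,d_p}{2\sigma}. \tag{17}$$

It does so under the hypothesis

$$\min_{2\le j\le n}|(\lambda_j-\theta)q_j|>\frac{\varepsilon(L+\gamma)L\,d_p}{\sigma},\qquad q_j=q(\lambda_j-\theta), \tag{18}$$

where $q$ is the residual polynomial of the inner iteration, so that $\eta=q(B)u$. Formula (36) of [2] has $2\theta-\lambda_1$ where its derivation has $2\varepsilon$. The two agree below, since $\lambda_1=0$.

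For a given step with $\tilde\phi\ne0$, let $C_p^{\max}$ denote the largest value of $C$ for which (13) (if $p=1$) or (14) (if $p=2$) is true.

**Theorem 4.1.** *Let $1<b\le2<\ell$ and $p\in\{1,2\}$. There are a positive multiple $A$ of $\operatorname{diag}(0,1,b,\ell)$, a number $\xi_p\in(0,1)$, and unit vectors $u=u(h)$ tending to $x_1$ as $h\to0^+$, with the following properties. For small $h$, one CG step from zero satisfies both $\|\eta\|\le\xi_p\|r\|^p$ and (18). Moreover,*

$$\limsup_{h\to0^+}\frac{C_p^{\max}}{\rho}\le b^2,\qquad \liminf_{h\to0^+}\frac{C_p}{\rho}\ge\frac{\ell}{2b}. \tag{19}$$

*Proof.* First take $A=\operatorname{diag}(0,1,b,\ell)$ and $u=c\,(1,h,\beta h,0)^T$, where $\beta>0$ is bounded and is chosen below. Then

$$\theta=\varepsilon=O(h^2),\qquad c,\,g,\,\sigma\to1,\qquad 1\le\rho\le b,\qquad \limsup\alpha\le b.$$

The second inequality in (19) follows from (17).

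We have $r=c\,(-\theta,\ (1-\theta)h,\ (b-\theta)\beta h,\ 0)^T$. One CG step gives $t=-\omega r$, with

$$\omega=\frac{r^*r}{r^*Br}=\frac{1+b^2\beta^2}{1+b^3\beta^2}+O(h^2),\qquad \tau=-\omega\|r\|^2=O(h^2).$$

Thus $y=(I-\omega B)u$, and (7) gives

$$q(\mu)=\mu(1-\omega\mu)-\tau,\qquad \eta=c\,(q_1,\ hq_2,\ \beta hq_3,\ 0)^T.$$

*Case $p=1$.* Take $\beta=1/b$ and put $\delta=(b-1)/(b+1)$. Then $\omega\to2/(1+b)$, so $1-\omega\to\delta$ and $1-\omega b\to-\delta$. It follows that

$$\tan\tilde\phi\sim\delta s,\qquad \|\eta\|\sim\delta\|r\|.$$

The stopping test holds for small $h$ with $\xi_1=b\delta\le2/3$. The numbers $q_2,q_3,q_4$ have nonzero limits, while the right side of (18) tends to zero. Hence (18) holds for small $h$. Finally,

$$\limsup\frac{C_1^{\max}}{\rho}=\limsup\frac{(\xi_1\alpha+|\tau|)s}{gc\tan\tilde\phi}\le\frac{\xi_1b}{\delta}=b^2.$$

*Case $p=2$.* Fix $\kappa>0$ with $b^2(b-1)\kappa^2>\ell(\ell+1)$, and take $\beta=\kappa h$. Now

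$$\omega=1+O(h^2),\qquad s\sim\|r\|\sim h,\qquad \varepsilon\sim h^2,\qquad \alpha\to1.$$

In particular, $q_3\to-b(b-1)$ and $q_4\to-\ell(\ell-1)$. The CG residual is orthogonal to $u$ and $r$, hence also to $Au$. Therefore

$$q_2=-b\beta^2q_3\sim b^2(b-1)\kappa^2h^2,\qquad q_1=-h^2(q_2+\beta^2q_3)=O(h^4).$$

The left side of (18) is asymptotic to $q_2$ and the right side to $\ell(\ell+1)h^2$. So (18) holds for small $h$, by the choice of $\kappa$. The second entries of $y$ and $\eta$ are $O(h^3)$, and their third entries give

$$\tan\tilde\phi\sim(b-1)\kappa h^2,\qquad \|\eta\|\sim b(b-1)\kappa h^2.$$

The stopping test thus holds for small $h$ with $\xi_2=b^2(b-1)\kappa$, and

$$\frac{C_2^{\max}}{\rho}\to\frac{\xi_2}{(b-1)\kappa}=b^2.$$

It remains to make the tolerance smaller than one. Replace $A$ by $MA$ and $\xi_2$ by $\xi_2/M$, where $M>\xi_2$. The correction, the angles and the validity of the stopping test are unchanged. Both sides of (18) are multiplied by $M^2$, and each of $\rho$, $C_2$, $C_2^{\max}$ is multiplied by $M$. All conclusions are preserved. $\square$

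**Corollary 4.1.** *Both inequalities of [2, Theorem 3.2] fail with the constants (17), even for a fixed matrix, a fixed tolerance and $u$ arbitrarily close to $x_1$. Moreover, for any fixed $k>1$, neither (13) nor (14) holds in general with $kC$ in place of $C$, even under (18).*

*Proof.* Take $b=2$ and $\ell>16$. Then (19) gives $C_p>C_p^{\max}$ for small $h$. For the second claim, take $b^2<k$ and note that $C/\rho\to1$. $\square$

Since $\ell$ is arbitrary, no absolute factor repairs the printed bounds. The faulty step is [2, (39)], which bounds $|w^*Bq(B)w|$ from below by $\min_{j\ge2}|(\lambda_j-\theta)q_j|$. This overlooks cancellation between terms of opposite sign. In both examples above, $q_2>0>q_3$.

## 5. Concluding Remarks

In the range (3), the error bounds for the inexact simplified JD method follow from the identity $By=\tau u+\eta$, the inequality $\|y\|\ge1$, and the spectral gap. The sine estimates hold for every correction $t\perp u$. The tangent estimates hold whenever the Rayleigh quotient does not increase, in particular for CG and MINRES started from zero. They give the two inequalities of Zhao and Guo without any hypothesis on the residual polynomial, and with a corrected constant that cannot be enlarged by any fixed factor.

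## References

[1] G. L. G. Sleijpen and H. A. van der Vorst, "A Jacobi–Davidson iteration method for linear eigenvalue problems," *SIAM Journal on Matrix Analysis and Applications*, vol. 17, no. 2, pp. 401–425, 1996.

[2] J. Zhao and P. Guo, "A study on the convergence analysis of the inexact simplified Jacobi–Davidson method," *Journal of Mathematics*, vol. 2021, 2021.

[3] J. van den Eshof, "The convergence of Jacobi–Davidson iterations for Hermitian eigenproblems," *Numerical Linear Algebra with Applications*, vol. 9, no. 2, pp. 163–179, 2002.

[4] Z.-Z. Bai and C.-Q. Miao, "On local quadratic convergence of inexact simplified Jacobi–Davidson method," *Linear Algebra and its Applications*, vol. 520, pp. 215–241, 2017.

[5] M. A. Freitag and A. Spence, "Convergence theory for inexact inverse iteration applied to the generalised nonsymmetric eigenproblem," *Electronic Transactions on Numerical Analysis*, vol. 28, pp. 40–64, 2007.

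[6] T. Zhao, "A convergence analysis of the inexact simplified Jacobi–Davidson algorithm for polynomial eigenvalue problems," *Journal of Scientific Computing*, vol. 75, no. 3, 2018.

[7] Y. Notay, "Combination of Jacobi–Davidson and conjugate gradients for the partial symmetric eigenproblem," *Numerical Linear Algebra with Applications*, vol. 9, no. 1, pp. 21–44, 2002.

[8] Z. Jia, "On convergence of the inexact Rayleigh quotient iteration with the Lanczos method used for solving linear systems," arXiv:0906.2239.

[9] C. Davis and W. M. Kahan, "The rotation of eigenvectors by a perturbation. III," *SIAM Journal on Numerical Analysis*, vol. 7, no. 1, pp. 1–46, 1970.

[10] L. Zhou and H. F. Walker, "Residual smoothing techniques for iterative methods," *SIAM Journal on Scientific Computing*, vol. 15, no. 2, pp. 297–312, 1994.
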